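# When Does a Random Parameter Make a Three-Term Conjugate Gradient Method Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a random parameter can replace the truncation that conjugate gradient (CG) methods of Hestenes–Stiefel type use on nonconvex functions. The CG correction is multiplied by independent copies of a random variable ξ with 0 < a ≤ |ξ| ≤ b, and the line search may return any strong Wolfe step without seeing future multipliers. We prove that liminf ‖∇f(x_k)‖ = 0 almost surely for all real analytic functions with bounded level sets if and only if ξ takes both signs. In that case the expected number of iterations needed to reach ‖∇f‖ ≤ ε is polynomial in 1/ε, with an exponent that depends on f and on the law of ξ. In contrast, every prescribed sequence of such multipliers fails on a polynomial in five variables, for suitable strong Wolfe steps. No such law works for all infinitely differentiable functions. As an application, we disprove the nonconvex convergence theorem stated for one version of a recent random spectral three-term method.

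**Keywords:** Random parameter; Three-term conjugate gradient; Almost sure convergence; Strong Wolfe line search; Counterexample

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and possibly nonconvex. A CG method sets $x_{k+1}=x_k+\alpha_kd_k$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes–Stiefel (HS) direction [1] is

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_k^{HS}d_k,\qquad \beta_k^{HS}=\frac{g_{k+1}^{\mathrm T}y_k}{d_k^{\mathrm T}y_k}. \tag{2}$$

Global convergence means that some $g_k$ vanishes or

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3}$$

Powell [2] showed that Eq. (3) can fail for the Polak–Ribière–Polyak (PRP) method, and hence for HS, when each step ends at a local minimizer along the search line. Dai [3] gave a six-point cycle. For BFGS-type methods there are also examples with a polynomial objective [4], with bounded level sets [5], and with arbitrary strong Wolfe constants [6]. These constructions prescribe one trajectory and fit a function to it. They do not apply to parameters drawn after the function has been fixed.

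Gilbert and Nocedal [7] restored convergence, under a sufficient descent condition, by forcing the CG parameter to be nonnegative. Zhang, Zhou and Li [8] added a third term that gives sufficient descent for every line search.

Cao, Liu, Mei, Li and Yang [9] proposed a spectral three-term method, RSTTCG, with a random parameter and no truncation, and stated Eq. (3) for general functions. Their argument uses a truncated parameter (in their Lemma 3.3) and a convexity modulus (in their Lemma 3.4). It therefore leaves open whether randomness can do the work of truncation.

We answer this question for independent, identically distributed (i.i.d.) multipliers with $0<a\le|\xi_k|\le b$, under the strong Wolfe conditions. The results are as follows.

◇ If both signs have positive probability, the method converges almost surely on every analytic function with a bounded level set. Its expected complexity is polynomial (Theorem 3.1).

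◇ If the signs are known in advance, no choice of magnitudes in $[a,b]$ helps. The method can fail on a coercive polynomial in five variables (Theorem 4.1).

◇ Every such law can fail, with probability arbitrarily close to one, on a coercive $C^\infty$ function in five variables (Theorem 4.2).

◇ Theorem 3.2 of [9] is false for the second spectral parameter of that paper (Corollary 4.2).

The counterexamples use a specially designed line search. Its steps are local minimizers along the line that satisfy the strong Wolfe conditions. They need not be first or global minimizers.

Section 2 states the algorithm, Section 3 proves convergence, Section 4 gives the counterexamples and the application, and Section 5 concludes.

## 2 Motivation and Algorithm

The direction of [9] is

$$d_{k+1}=-\theta_kg_{k+1}+\Big(\frac{y_k^{\mathrm T}g_{k+1}}{2s_k^{\mathrm T}y_k}-t_k\frac{s_k^{\mathrm T}g_{k+1}}{s_k^{\mathrm T}y_k}\Big)s_k+\frac{s_k^{\mathrm T}g_{k+1}}{2s_k^{\mathrm T}y_k}y_k, \tag{4}$$

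where $t_k$ is random. When $s_k^{\mathrm T}g_{k+1}=0$, this is a positive multiple of

$$-g_{k+1}+\xi_k\beta_k^{HS}d_k,\qquad \xi_k=\frac1{2\theta_k}. \tag{5}$$

With such steps, the PRP, Dai–Liao [10] and self-scaling memoryless BFGS directions also reduce to this form, with $\xi_k=1$. Thus $\xi_k$ is the only parameter that survives an accurate line search. We randomize it within the three-term formula of [8].

**Random Hestenes–Stiefel (RHS) Algorithm**

**Step 0.** Choose $x_0$ and $0<\rho<\sigma<1$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Select $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f_{k+1}\le f_k+\rho g_k^{\mathrm T}s_k,\qquad |g_{k+1}^{\mathrm T}d_k|\le-\sigma g_k^{\mathrm T}d_k. \tag{6}$$

**Step 3.** Draw $\xi_k$ and put

$$d_{k+1}=-g_{k+1}+\xi_k\Big(\beta_k^{HS}d_k-\frac{g_{k+1}^{\mathrm T}d_k}{d_k^{\mathrm T}y_k}y_k\Big). \tag{7}$$

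Increase $k$ by one and return to Step 1.

A *line search rule* is any measurable way of performing Step 2 from the information then available. Let $\mathcal F_k$ be the information available just before $\xi_k$ is drawn, which includes $x_{k+1}$. For i.i.d. multipliers we require $\xi_k$ to be independent of $\mathcal F_k$.

**Lemma 2.1** For all multipliers,

$$g_k^{\mathrm T}d_k=-\|g_k\|^2,\qquad d_k^{\mathrm T}y_k\ge(1-\sigma)\|g_k\|^2,\qquad \frac{|g_{k+1}^{\mathrm T}d_k|}{d_k^{\mathrm T}y_k}\le\frac{\sigma}{1-\sigma}.$$

**Proof** The bracket in Eq. (7) is orthogonal to $g_{k+1}$, which gives the identity. The inequalities then follow from Eq. (6). □

## 3 Convergence Analysis

**Assumption (i).** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption (ii).** The function $f$ is $C^\infty$. Its restriction to any line meeting $\Omega$ has no point at which all derivatives of positive order vanish.

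**Assumption (iii).** There are $b,p>0$ such that, for every $k$,

$$|\xi_k|\le b,\qquad \mathbb P(\xi_k\ge0\mid\mathcal F_k)\ge p,\qquad \mathbb P(\xi_k\le0\mid\mathcal F_k)\ge p.$$

For analytic $f$, Assumption (i) implies Assumption (ii), since otherwise a whole line would lie in $\Omega$.

The three assumptions are in force throughout this section. The letter $C$ denotes constants that depend only on $f,x_0,b,\rho,\sigma$. Put $R=1+\operatorname{diam}\Omega$.

**Lemma 3.1** There is an integer $m\ge2$ with the following property. Let $x\in\Omega$, $\|u\|=1$ and $h(t)=\nabla f(x+tu)^{\mathrm T}u$. If $0\le t_1<\dots<t_m\le R$, then

$$\min\{1,t_2-t_1,\dots,t_m-t_{m-1}\}^{m-1}\le C\max_i|h(t_i)|.$$

For a polynomial $f$, one may take $m=\deg f$.

**Proof** We claim that the number of zeros of $h$ in $[0,R]$, counted with multiplicity, is bounded uniformly in $(x,u)$. Otherwise there are convergent pairs $(x_l,u_l)$, and intervals shrinking to a point, on which the number of zeros tends to infinity. By Rolle's theorem, the limiting function $h$ vanishes to infinite order at that point. This contradicts Assumption (ii).

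Let $m\ge 2$ exceed this bound. The sum of divided differences $\sum_{j=1}^m|h[t_1,\dots,t_j]|$ is then positive, even when nodes coincide. It is continuous on a compact set of parameters, so it has a positive minimum. If $\delta$ is the minimum in the statement, each term is at most $(2/\delta)^{m-1}\max_i|h(t_i)|$. □

Fix $0<\varepsilon\le1$ and let $\tau=\min\{k:\|g_k\|\le\varepsilon\}$. For a sufficiently large constant $C_0$, define

$$K=C_0\varepsilon^{-2},\quad W_k=\max\{1,\|d_k\|\},\quad w_k=\log_KW_k,\quad u_k=\frac{d_k}{\|d_k\|},\quad \beta_k=\xi_k\beta_k^{HS}.$$

The next estimates follow Gilbert and Nocedal [7].

**Lemma 3.2** For $k<\tau$,

$$W_{k+1}\le K\max\{1,\|s_k\|W_k\},\qquad W_{k+1}\le KW_k,\qquad f_k-f_{k+1}\ge(KW_k)^{-2}. \tag{8}$$

If also $k+1<\tau$ and $\beta_k\ge0$, then $\|u_{k+1}-u_k\|\le C/W_{k+1}$.

**Proof** Let $L$ be a Lipschitz constant of $\nabla f$ on the convex hull of $\Omega$. Lemma 2.1 gives

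$$\|d_{k+1}-\beta_kd_k\|\le C,\qquad |\beta_k|\le C\varepsilon^{-2}\|s_k\|.$$

Since $\|s_k\|\le R$, the first two bounds follow. Also $L\alpha_k\|d_k\|^2\ge(1-\sigma)\|g_k\|^2$, so

$$f_k-f_{k+1}\ge\frac{\rho(1-\sigma)\varepsilon^4}{L\|d_k\|^2}.$$

For unit vectors $u,u'$ and $c\ge0$ we have $\|u'-u\|\le2\|u'-cu\|$. Taking $c=\beta_k\|d_k\|/\|d_{k+1}\|$ proves the last claim. □

A run of only $m$ nonnegative parameters already removes a fixed fraction of $\log\|d_k\|$.

**Lemma 3.3** If $k+m<\tau$ and $\beta_k,\dots,\beta_{k+m-1}\ge0$, then

$$w_{k+m}\le(1-1/m)w_k+3m.$$

**Proof** Put $W_*=\min\{W_k,\dots,W_{k+m-1}\}$ and $w_*=\log_KW_*$. By Eq. (8),

$$w_{k+m}\le w_*+m. \tag{9}$$

We may therefore assume $W_*>K$.

For $k\le j<k+m$, let $t_j=\sum_{i=k}^{j-1}\|s_i\|$. Lemma 3.2 gives

$$\|u_j-u_k\|+\|x_j-x_k-t_ju_k\|\le C/W_*.$$

In particular $t_j\le R$, because $C_0$ is large. Moreover $|g_j^{\mathrm T}u_j|=\|g_j\|^2/\|d_j\|\le C/W_*$. Hence

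$$|\nabla f(x_k+t_ju_k)^{\mathrm T}u_k|\le C/W_*.$$

By Lemma 3.1, one of these steps has $\|s_i\|\le KW_*^{-1/(m-1)}$. Apply the first bound of Eq. (8) at that step and the second bound at all others. This gives

$$w_{k+m}\le\max\Big\{m,\ w_k+m+1-\frac{w_*}{m-1}\Big\}.$$

Eliminating $w_*$ by Eq. (9) proves the lemma. □

**Theorem 3.1** Under Assumptions (i)–(iii), for every line search rule,

$$\mathbb E\tau\le C'\varepsilon^{-4-32m^2p^{-m}},$$

where $C'$ is independent of $\varepsilon$ and of the rule. In particular, the RHS algorithm is globally convergent almost surely.

**Proof** Put $\beta_k=0$ after termination. Since $\beta_k^{HS}$ is $\mathcal F_k$-measurable, $\mathbb P(\beta_k\ge0\mid\mathcal F_k)\ge p$. Thus $m$ consecutive parameters are nonnegative with conditional probability at least $p^m$.

Let $V_j=w_{jm}\mathbf 1_{\{\tau>jm\}}$. Lemmas 3.2 and 3.3 give

$$\mathbb EV_{j+1}\le(1-p^m/m)\,\mathbb EV_j+3m\,\mathbb P(\tau>jm).$$

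Put $N_J=\sum_{j<J}\mathbb P(\tau>jm)$. Since $w_0\le1$, summation gives

$$\sum_{j<J}\mathbb EV_j\le4m^2p^{-m}N_J.$$

With $\ell=8m^2p^{-m}$, Markov's inequality yields

$$\sum_{j<J}\mathbb P(\tau>jm,\ w_{jm}\le\ell)\ge N_J/2.$$

On each of these events, step $jm$ lowers $f$ by at least $K^{-2-2\ell}$. Therefore $N_J\le2(f_0-\min f)K^{2+2\ell}$. The bound follows from $\mathbb E\tau\le m\sup_JN_J$.

Hence $\tau$ is almost surely finite for each $\varepsilon=1,\frac12,\frac13,\dots$, which proves convergence. □

## 4 Nonconvergence Results

Fix $0<a\le b$ and $0<\rho<\sigma<1$. We say that a run *fails* if $\|g_k\|\ge1/2$ for all $k\ge1$ and every $x_{k+1}$ is a strict local minimizer of $f$ on its search line. In such a run Eq. (7) reduces to the form in Eq. (5). The results therefore also apply to the other methods of Section 2.

**Theorem 4.1** There are a coercive polynomial on $\mathbb R^5$, a nonempty open set $U$, and a deterministic line search rule with the following property. Suppose that $x_0\in U$, that $a\le|\xi_k|\le b$, and that the rule is told the sign of $\xi_k$ before it selects $\alpha_k$. Then the run fails, however the magnitudes $|\xi_k|$ are chosen.

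**Theorem 4.2** Let the $\xi_k$ be i.i.d. with $a\le|\xi_k|\le b$. There are a coercive $C^\infty$ function on $\mathbb R^5$ and a deterministic line search rule such that, for each $\delta>0$, the run fails with probability at least $1-\delta$ from every point of some nonempty open set.

We treat two cases together.

- **Case A.** The signs are announced, as in Theorem 4.1.
- **Case B.** The multipliers are i.i.d., and each sign has probability at least $p>0$.

A law of one sign belongs to Case A, so these cases cover both theorems.

As in Powell's examples [2], the search lines become almost orthogonal to the gradients. Here the function has many local minimizers on each line, and the rule chooses among them to correct for the multipliers already drawn. We first describe this in a linear model.

### 4.1 A Linear Model

Write $x=(t,z)\in\mathbb R\times\mathbb R^4$, and let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$. A search line is the graph of an affine function $z(t)$ with derivative $v$. Its *slope* is $\omega=-g^{\mathrm T}(1,v)$, so the method moves to the right when $\omega>0$.

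A *well* is a pair $(t',G')$ with $e_0^{\mathrm T}G'=1$. It represents a local minimizer near $t'$ with gradient close to $(0,G')$. Its *height* is $G'^{\mathrm T}z(t')$.

A *move* from $(t,G)$ selects a well with $\omega(t'-t)>0$. A multiplier $\xi$ is then drawn, and the state becomes

$$\omega'=\frac{\omega}{\xi\,(1-G^{\mathrm T}G'/\|G'\|^2)},\qquad z_{\rm new}(s)=z(s)-\omega'(s-t')\frac{G'}{\|G'\|^2}. \tag{10}$$

Moves near $t=1$ change $z(-1)$ but hardly change $z(1)$. We can therefore adjust the far end of the line while the nearby heights stay almost fixed.

Put $\eta=(1-\rho)/4$ and $S=e_0-e_1$. The vectors

$$A_1=S+4\eta e_1+e_2,\quad A_2=S+3\eta e_1+e_3,\quad A_3=S+2\eta e_1,\quad A_4=S+\eta e_1$$

form a basis of $\mathbb R^4$.

We choose constants in the following order: $\chi$ small, $\zeta$ small, $\nu$ small, $N$ large, and $\kappa$ small. In this subsection, constants in $O(\cdot)$ depend only on $a,b,\rho$. The symbol $o(1)$ denotes an error that can be made uniformly as small as desired by choosing $\nu,N,\kappa$, once $\chi$ and $\zeta$ are fixed. Set

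$$\mu=\frac{a^2}{16b^2},\qquad T=\Big\lceil\frac6\mu\ln\frac1\zeta\Big\rceil.$$

Take a finite $\kappa$-net of $\{G:e_0^{\mathrm T}G=1,\ \|G\|\le2N\}$. Divide $[1,1+\kappa]$ into $20T+1$ consecutive blocks. Inside each block, place one well for each vector of the net, all at distinct positions. In Case B, add the *stairs*

$$\Big(1+\kappa(2-2^{-i}),\ \ S-\chi\sum_{l=1}^ie^{-l^2}e_1\Big),\qquad i\ge1.$$

Finally, add the mirror image $(-t',G')$ of every well.

**Lemma 4.1** The constants can be chosen so that the following holds. Start from any state with $t<1$, $\|G\|\le3$, $\omega=1$ and

$$\|z(1)+S\|<\eta/10,\qquad \|z(-1)\|<\zeta^{-2}. \tag{11}$$

There is a strategy, called a *stage*, which makes at most $10T+r$ moves and visits at most the first $r$ stairs. It has these properties.

(a) The first well has height at most $-2+5\eta$. Every later move lowers the height by at least $(1-\eta)\omega(t'-t)$.

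(b) For a fixed constant $C_1$, all moves satisfy $|\omega|\ge1/C_1$ and $|1-G^{\mathrm T}G'/\|G'\|^2|\ge e^{-r^2}/C_1$.

(c) The stage ends in $[1,1+2\kappa]$, at a well with $\|G\|\le2$, height $h$ and slope $-\Lambda$. Here $\Lambda\ge\zeta/(2b)$ and

$$\|z(-1)-he_0+\Lambda S\|\le\frac{\eta\Lambda}{20},\qquad \|z(1)-he_0\|+|h|\le\frac{\Lambda}{2\zeta^2}.$$

(d) In Case A, $r=0$ and $\Lambda\le1/4$. In Case B,

$$\mathbb P(r\ge i)\le(1-p)^i,\qquad \mathbb E\ln(2\Lambda)\le-1,\qquad \mathbb E\ln^2(2\Lambda)\le C_1.$$

**Proof** Let $q$ be the initial value of $z(1)$, and put $h_*=S^{\mathrm T}q$. Eq. (11) gives $e_1^{\mathrm T}q>1/2$ and

$$-2+4.2\eta>A_1^{\mathrm T}q>A_2^{\mathrm T}q>A_3^{\mathrm T}q>A_4^{\mathrm T}q>h_*. \tag{12}$$

*Step 1: pairs of moves.* We use at most $5T$ pairs. Each has a target $A$, and the targets are taken in the order $A_1,\dots,A_4,S$, with repetitions or omissions. Each pair also has a parameter $D$. The values $|D|$ used below lie between positive bounds that are fixed before $\nu,N,\kappa$ are chosen. We show that a pair produces

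$$G=A+o(1),\qquad \omega=\frac D\xi+o(1),\qquad \Delta z(-1)=\frac{2D}{\xi}\frac{A}{\|A\|^2}+o(1), \tag{13}$$

where $\xi$ is its second multiplier.

For the $l$th pair, put $A'=A-2l\nu e_1$. Choose a unit vector $w$ orthogonal to $e_0$, $A'$ and $q$. Move successively to wells whose vectors are within $\kappa$ of

$$E=A'+\nu e_1+Nw,\qquad B=A'+\frac{\pi_l}Nw.$$

The first move of the stage goes to the middle block. Each later move of a pair goes to the adjacent block in the direction of the slope. There are enough blocks for every sequence of signs.

The move to $E$ multiplies the slope by $1+o(1)$ and divides it by the first multiplier. Call the result $\omega_E$. This move changes the line by $o(1)$, because $N$ is large. For bounded $\pi_l$,

$$1-\frac{E^{\mathrm T}B}{\|B\|^2}\longrightarrow\frac{-\pi_l-\nu e_1^{\mathrm T}A'}{\|A'\|^2}\qquad(N\to\infty).$$

After observing $\omega_E$, choose $\pi_l$ so that this limit equals $\omega_E/D$. This value of $\pi_l$ is bounded independently of $N$ and $\kappa$. Now Eq. (10) gives Eq. (13). Note that $D$ is needed only for the second move, so in Case A it may depend on the sign of $\xi$.

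As $\kappa\to0$, the heights of the two wells tend to

$$A^{\mathrm T}q-(2l-1)\nu e_1^{\mathrm T}q\qquad\text{and}\qquad A^{\mathrm T}q-2l\nu e_1^{\mathrm T}q.$$

By Eq. (12), every move after the first therefore descends by at least $\nu/4$, whereas $\omega(t'-t)\to0$. This proves (a) and (b) for pairs.

*Step 2: adjusting the far end.* Write

$$z(-1)-h_*e_0=\sum_{i=1}^4\psi_iA_i.$$

Initially $|\psi_i|\le\zeta^{-3}$. For $i=1,\dots,4$, make pairs with target $A_i$ and

$$D=-\gamma\psi_i\|A_i\|^2/2,\qquad \gamma=\pm a/2.$$

After each pair replace $\psi_i$ by $(1-\gamma/\xi)\psi_i$. Stop as soon as $|\psi_i|\le\zeta^2$, or after $T$ pairs. By Eq. (13), the representation of $z(-1)$ remains valid up to $o(1)$.

In Case A, give $\gamma$ the sign of $\xi$. Then $\ln(1-\gamma/\xi)\le-\mu$, so every $|\psi_i|$ falls to at most $\zeta^2$.

In Case B, fix the sign so that $\gamma\,\mathbb E(1/\xi)\ge0$. Since $\ln(1-s)\le-s-s^2/4$ for $|s|\le1/2$, we have

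$$\mathbb E\ln(1-\gamma/\xi)\le-\mu.$$

This logarithmic criterion is familiar from control with multiplicative noise [11]. By Chebyshev's inequality, the probability that some $|\psi_i|$ stays above $\zeta^2$ tends to zero with $\zeta$.

Using the final values of the $\psi_i$, put

$$D_0=\zeta^{-1}\max\{\zeta^2,|\psi_1|,\dots,|\psi_4|\}.$$

We always have $\zeta\le D_0\le\zeta^{-4}(3/2)^T=\zeta^{-O(1)}$. In Case A, $D_0=\zeta$. In Case B, for small $\zeta$,

$$\mathbb E\ln D_0\le\tfrac12\ln\zeta. \tag{14}$$

*Step 3: turning back.* Make pairs with target $S$ and $|D|=D_0,\ D_0/\chi,\ D_0/\chi^2,\dots$. End the stage as soon as a pair produces a negative slope. In Case A, the sign of $D$ is chosen to achieve this at once.

In Case B, suppose that the slope is still positive after a pair with $|D|\ge1$. Then visit the stairs in order until the slope is negative. This step uses at most $T$ pairs.

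Let $(t_l,G_l,\omega_l)$, $0\le l\le r$, be the data after these pairs and stair moves. Thus $\omega_l>0$ for $l<r$, and $\omega_r=-\Lambda$. Each attempt ends the stage with conditional probability at least $p$, which gives the tail bound for $r$.

At the $i$th stair, $1-G^{\mathrm T}G'/\|G'\|^2$ lies between two positive constant multiples of $\chi e^{-i^2}$. This completes (b). It also gives

$$\sum_{l<r}\omega_l=O(\chi\Lambda),\qquad \frac{D_0}{2b}\le\Lambda\le D_0\,\chi^{-O((1+r)^3)}. \tag{15}$$

Part (d) follows from Eqs. (14) and (15) when $\zeta$ is small enough.

After attempt $l$ the line is

$$z(s)=\bar z(s)-\sum_{i\le l}\omega_i(s-t_i)\frac{G_i}{\|G_i\|^2}, \tag{16}$$

where $G_i=S+O(\chi)$, $\bar z(-1)=h_*e_0+O(\zeta D_0)$, and $\bar z=q+o(1)$ on $[1,1+2\kappa]$.

A stair move changes the height by

$$(G_{l+1}-G_l)^{\mathrm T}z(t_{l+1})+(t_{l+1}-t_l)G_l^{\mathrm T}v.$$

The first term is negative. For the first stair it equals $-\chi e^{-1}e_1^{\mathrm T}q+o(1)$. For later stairs, $G_{l+1}-G_l$ is a negative multiple of $e_1$, and Eq. (16) gives $e_1^{\mathrm T}z(t_{l+1})>0$.

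For the second term, use $S^{\mathrm T}(q-h_*e_0)=0$ and $\omega_l\ge\max\{1,D_0\}/(2b)$. These give

$$G_l^{\mathrm T}v\le-\omega_l+O(\chi+\zeta D_0)\le-(1-\eta)\omega_l.$$

This completes (a).

Finally, $h=G_r^{\mathrm T}q+o(1)+O(\kappa\Lambda)$. If no stair was used, then $G_r=S+o(1)$. Otherwise $G_r=S+O(\chi)$ and $\Lambda\ge1/(2b)$. In both situations $h=h_*+O(\chi\Lambda)$. Since $\|S\|^2=2$, Eqs. (15) and (16) give

$$z(-1)=he_0-\Lambda S+O(\chi\Lambda),\qquad \|z(1)\|+|h|=O(1+\Lambda)=O(\Lambda/\zeta).$$

This proves (c). □

### 4.2 Realization by an Objective Function

We take

$$f(t,z)=P(t)+G(t)^{\mathrm T}z+Q(z).$$

In Case A there are finitely many wells $(t_j,G_j)$, say $J$. Put

$$P(t)=(1+t^4)\prod_j(t-t_j)^2,\qquad Q(z)=\|z\|^{2J+4}.$$

Let $G$ be the Hermite interpolant with $G(t_j)=G_j$, $G'(t_j)=0$ and $G(t)=O(t^3)$ at zero. Its degree is at most $2J+2$, so $f$ is a coercive polynomial. The symmetry of the wells gives $P'(0)=0$, and $P''(0)<0<P(0)$.

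In Case B, put $G(t)=G_j$ and $P(t)=\delta_j(t-t_j)^2/2$ on disjoint intervals around the wells. For block wells take $\delta_j=1$. For the $i$th stair take $\delta_j=e^{-i^2}$ and an interval of radius $\kappa2^{-i-3}$. Near zero put $G=0$ and $P=1-t^2/2$.

Rescaled cutoff functions join these pieces into $C^\infty$ functions, because $2^{li}e^{-i^2}\to0$ for each $l$. Choose $G$ with compact support and $P$ coercive. Let $Q$ be smooth, zero on the unit ball, and equal to $\|z\|^2$ far away. Then $f$ is coercive.

In both cases, for small $c$, every well is a nondegenerate local minimizer of $f$ on the line $z\equiv ce_0$. All wells have the same value $F(c)=c+Q(ce_0)$ there.

Call an iterate *ready at level $c$ and scale $\lambda$* if, possibly after reflecting $t$, the following conditions hold:

- its slope is $\lambda>0$, and $-1-\eta/2<t<1/2$;
- $\|\nabla_zf\|<3$ and $f>F(c)-\eta\lambda$ at the iterate;
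- its search line is $ce_0+\lambda z(\cdot)$, where $z$ satisfies Eq. (11).

From a ready iterate, the rule plays one model stage from these normalized data, with $G=\nabla_zf$ and the actual multipliers. At each move it returns the local minimizer near the selected well on the actual search line. If this ever violates Eq. (6) or is undefined, it uses an ordinary strong Wolfe search from then on.

**Lemma 4.2** There is a constant $C_2$ with the following property. Suppose that

$$|c|\le e^{-C_2},\qquad \lambda e^{C_2(1+r)^3}\le1. \tag{17}$$

Then all steps of the stage are defined and satisfy Eq. (6), and the new gradients have norm at least $1/2$. The last iterate is ready at a level $c'$ and scale $\lambda'$ with

$$\lambda'\le2\Lambda\lambda,\qquad |c'-c|\le\zeta^{-2}\lambda'.$$

**Proof** Constants may now depend on the whole construction. Consider one move, with actual line $ce_0+z(\cdot)$ and

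$$\|z(-1)\|+\|z(1)\|+|\omega|\le M.$$

Put $\mathcal E=M+|c|$ in Case A and $\mathcal E=M$ in Case B. Put $H=e^{r^2}$. The curvature and radius of the selected well $(t',G')$ are at least a constant times $1/H$.

If $H^2\mathcal E$ is small, there is a strict local minimizer $x'$ on the line, at position $t'+O(HM)$, with

$$f(x')=F(c)+G'^{\mathrm T}z(t')+O(HM\mathcal E),\qquad g'=\nabla f(x')=(0,G')+O(\mathcal E).$$

In Case A this follows from the implicit function theorem. In Case B, the position is exactly $t'-G'^{\mathrm T}v/\delta_j$ and $g'=(-G'^{\mathrm T}v,G')$. Likewise the old gradient is $g=(0,G)+O(\mathcal E)$.

Since $g'^{\mathrm T}(1,v)=0$, the next direction is $-g'+\Gamma\,(1,v)$, where

$$\Gamma=\xi\,g'^{\mathrm T}(g'-g)/\omega.$$

Write $g'=(g'_t,g'_z)$. Dividing the direction by its first component gives

$$v'=v-\frac{g'_z-g'_tv}{\Gamma-g'_t},\qquad \omega'=\frac{\|g'\|^2}{\Gamma-g'_t}.$$

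By Lemma 4.1(b), the new line and slope agree with Eq. (10) up to $O(H^2M\mathcal E)$.

For given wells and multiplier, Eq. (10) is linear in $(z,\omega)$ and has norm $O(H)$. There are at most $10T+r$ moves. By induction, the actual lines, slopes and values differ from those of the model, scaled by $\lambda$, by at most

$$\lambda\,\mathcal E_0\,e^{C(1+r)^3}.$$

Here $\mathcal E_0=\lambda+|c|$ in Case A and $\mathcal E_0=\lambda$ in Case B. For large $C_2$, Eq. (17) also keeps $H^2\mathcal E$ small throughout this induction.

Each model move has $\omega(t'-t)\ge\lambda2^{-r}/C$, which dominates these errors. Hence the actual steps point along the search directions. Because $1-\eta>\rho$, Lemma 4.1(a) gives sufficient decrease for every move after the first.

The first move lowers $f$ by at least $(2-7\eta)\lambda$ and changes $t$ by at most $2+\eta$. This is enough, since $\rho(2+\eta)<2-7\eta$. The curvature condition holds because all steps end at stationary points of the line. The bound on the gradients follows from $e_0^{\mathrm T}G'=1$.

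Finally, Lemma 4.1(c) shows that the last iterate is ready, after reflection, with $c'=c+\lambda h$. □

**Proof of Theorems 4.1 and 4.2** For small $\lambda$, take $x_0=(t,-\lambda S)$, where $t=O(\lambda)$ solves $P'(t)=-\lambda$. Then $g_0=(-\lambda,0)+O(\lambda^3)$ and $f(x_0)>0$. Thus $x_0$ is ready at level zero, with a scale $\lambda_0$ as small as we wish. The same is true on a neighborhood of $x_0$.

Let $c_j,\lambda_j,r_j,\Lambda_j$ belong to stage $j$.

In Case A we have $r_j=0$, $\lambda_j\le2^{-j}\lambda_0$ and $|c_j|\le\zeta^{-2}\lambda_0$. For small $\lambda_0$, Eq. (17) therefore holds at every stage. This proves Theorem 4.1.

In Case B, put $X_j=\ln(2\Lambda_j)$. After the first stage that violates Eq. (17), set $X_j=-1$ and $r_j=0$. By Lemma 4.1(d), the $X_j$ have conditional means at most $-1$ and bounded conditional variances. The martingale maximal inequality, applied on dyadic ranges of $j$, gives

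$$\mathbb P\Big(\sum_{i<j}X_i>u-j/2\ \text{ for some }j\Big)\le C/u\qquad(u\ge1).$$

The geometric tail bound for $r_j$ gives

$$\sum_j\mathbb P\big(C_2(1+r_j)^3>u+j/4\big)\longrightarrow0\qquad(u\to\infty).$$

Both estimates are uniform in $x_0$. Choose $u$ so that their sum is less than $\delta$. Outside these events, as long as the construction continues,

$$\lambda_je^{C_2(1+r_j)^3}\le\lambda_0e^{2u-j/4},\qquad |c_j|\le3\zeta^{-2}e^u\lambda_0.$$

For small $\lambda_0$, Eq. (17) is then never violated. This proves Theorem 4.2. □

### 4.3 Classification and Application

We say that a choice of multipliers *guarantees convergence* on a class of functions if the RHS algorithm converges globally almost surely for every function in the class, in every dimension, from every start satisfying Assumption (i), and under every line search rule.

**Corollary 4.1** Let $0<a\le|\xi_k|\le b$ and $0<\rho<\sigma<1$.

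(a) I.i.d. multipliers guarantee convergence on analytic functions if and only if both signs have positive probability. The same criterion holds for polynomials.

(b) No prescribed sequence of multipliers guarantees convergence on polynomials.

(c) No i.i.d. multipliers guarantee convergence on $C^\infty$ functions.

**Proof** Combine Theorems 3.1, 4.1 and 4.2. The signs of a prescribed sequence, or of a law of one sign, are known in advance. □

Part (b) is consistent with [7]. There the sign of the parameter is corrected after $x_{k+1}$ has been seen.

**Corollary 4.2** Consider RSTTCG [9] with stopping tolerance zero and

$$\theta_k=\max\Big\{\theta_*,\frac{s_k^{\mathrm T}y_k}{\|y_k\|^2}\Big\},\qquad \theta_*=\frac{1-\underline m}{2(1-\overline m)}.$$

For all $0<\underline m<\overline m<1/2$ and $0<\rho<\sigma<1$, there are a coercive polynomial on $\mathbb R^5$, a nonempty open set of starting points, and strong Wolfe steps for which $\|g_k\|\ge1/2$ for all $k\ge1$. This holds for every realization of the random parameter.

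**Proof** Apply Theorem 4.1 with $\xi_k=1/(2\theta_*)$. Along its runs $s_k^{\mathrm T}y_k=O(\lambda_0)$. By Lemma 4.1(b) and the gradient estimate in Lemma 4.2, $\|y_k\|$ has a positive lower bound independent of small $\lambda_0$. Hence $\theta_k=\theta_*$ when $\lambda_0$ is small.

Since $s_k^{\mathrm T}g_{k+1}=0$, the direction in Eq. (4) is a positive multiple of that in Eq. (5), whatever $t_k$ is. The vector $\beta_k^{HS}d_k$ does not depend on the length of $d_k$. The two methods therefore have the same iterates. □

## 5 Conclusion

For i.i.d. multipliers bounded away from zero and infinity, the convergence guarantee depends only on their signs. Random signs give almost sure convergence on analytic functions with bounded level sets, under every strong Wolfe line search rule. Neither random magnitudes of one sign nor a prescribed schedule can do so. On the full class of smooth functions, no such law replaces truncation.

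The exponent in Theorem 3.1 is large, and we make no claim of practical speed. The counterexamples do not cover multipliers that approach zero, the first spectral parameter of [9], or line searches restricted to the first or the global minimizer.
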